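# Worst-Case Limits of Distributed Control with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) have been proposed as distributed controllers because they are nonlinear and can be moved from one network to another. We study what the nonlinearity contributes when the controller must work on every network with a given spectrum. The support, system and control matrices are assumed symmetric with common eigenvectors, and edge weights may have either sign. The GNNs are memoryless and bias-free, with activations such as ReLU or tanh. For scalar node states and GNNs that communicate only in their first layer, over $K$ hops, we prove that the worst-case decay rate is never better than that of the best linear graph filter with $K$ hops. On any network with at least $(K+2)^2$ nodes, a change of eigenvectors alone forces this bound. We prove the same bound for arbitrary depth and vector states when the spectrum contains an unactuated mode and the network size is unrestricted. In both settings, a GNN can stabilize the whole family with common constants exactly when a graph filter can. For scalar states, the two also have the same optimal worst-case quadratic cost under disturbances. Examples show that ReLU GNNs can beat every graph filter on networks with few distinct modes, and that one step of memory escapes the bound.

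## 1 Introduction

A distributed controller computes the action of each node from information held by nearby nodes. The simplest such controller is a graph filter, which is a polynomial in the support matrix of the graph. Gama and Sojoudi [1] proposed using a GNN instead, for two reasons. First, optimal distributed controllers can be nonlinear [2]. Second, the same GNN can be deployed on networks other than the one it was trained on.

The stability guarantee in [1, Thm. 1] reflects the second reason. It involves only matrix norms and an interval containing the eigenvalues of the support matrix, so it holds for a whole family of networks at once. It is also conservative, since it requires the plant to be open-loop stable. This raises the question of how far such a guarantee can be improved. In particular, can a GNN stabilize a spectral family of networks that no graph filter with the same number of hops can stabilize?

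For an activation that is differentiable at the origin, linearization gives a negative answer. A ReLU network has no linearization there. It can also recognize eigenvalues from local data and adapt its gain, which a filter cannot do (Section 5).

Known results do not settle the question. Nonlinear feedback beats linear feedback in decentralized problems [2, 3], under parametric uncertainty [4], and under actuator constraints [5]. Linear time-invariant controllers suffice for robust stabilization under unstructured uncertainty [6], but periodic controllers can have larger gain margins [7].

Lower bounds that cover nonlinear methods include the oracle bounds for linear equations [8] and the hop bounds for evaluating a fixed map by message passing [9]. The former allow unlimited memory, and the latter do not involve a feedback loop. The bounds of [10] are sensitive to memory, but they assume a linear iteration.

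In this work, we obtain the exact limit for memoryless GNNs in two settings. Our contributions are:

**(C1)** For scalar states and GNNs that communicate only in the first layer, we prove that the best graph filter has the optimal worst-case decay rate. This is the architecture used in the experiments of [1].

**(C2)** We prove the same for any depth and state dimension, provided that one admissible mode is unactuated.

**(C3)** In these settings, we derive a necessary and sufficient condition for stabilizing the family. For scalar states, we also find the optimal worst-case quadratic cost under disturbances.

**(C4)** We construct ReLU controllers that beat all filters on networks with few distinct modes. For odd controllers and positive control eigenvalues, we find the exact number of modes at which this advantage ends.

The problem is formulated in Section 2 and the controllers in Section 3. Section 4 contains the lower bounds, Section 5 the examples, and Section 6 the conclusions. Proofs are given in the appendix.

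## 2 The Linear-Quadratic Problem on a Family of Networks

Following [1], the states $X(t)\in\mathbb R^{N\times F}$ of $N$ nodes evolve as

$$X(t+1)=AX(t)\bar A+B\big(U(t)+E(t)\big)\bar B,\qquad U(t)=\Phi(X(t);S). \tag{1}$$

Here $U(t)\in\mathbb R^{N\times G}$ is the action, $E(t)$ is a disturbance, and $S$ is the support matrix. The matrices $\bar A\in\mathbb R^{F\times F}$ and $\bar B\in\mathbb R^{G\times F}$ are fixed. The *scalar case* is $F=G=1$ with $\bar A=\bar B=1$, and its signals are written in lowercase.

Signals are measured in the Frobenius norm, which is within a factor $\sqrt F$ of the norm used in [1] for states. Unless stated otherwise, $E=0$.

**Definition 1 (Networks and modes).** A *network* is a triple $\mathcal D=(S,A,B)$ of real symmetric $N\times N$ matrices with a common orthonormal eigenbasis. The triple of eigenvalues $\mu=(\lambda,a,b)$ attached to a basis vector is a *mode*. It is *unactuated* if $b=0$. Given a nonempty compact set $\mathcal M\subset\mathbb R^3$, the network is *over $\mathcal M$* if all its modes lie in $\mathcal M$.

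For instance, plants $A=a(S)$, $B=b(S)$ with continuous $a,b$ and the spectrum of $S$ in an interval form such a family. The set $\mathcal M$ may also be the list of modes of a single network. Common eigenvectors are assumed in the experiments of [1] as well. The graph is the sparsity pattern of $S$, and no restriction is placed on its density or on the signs of its weights.

**Definition 2 (Uniform input-state stability).** The closed loop is *input-state stable* if there are constants $\beta_0,\beta_1$ such that

$$\sum_{t\ge0}\|X(t)\|\le\beta_0\|X(0)\|+\beta_1\sum_{t\ge0}\|E(t)\| \tag{2}$$

for all initial states and disturbances. It is *uniformly* input-state stable over $\mathcal M$ if the same constants work for all networks over $\mathcal M$.

Inequality (2), with constants independent of $N$, is what the proof of [1, Thm. 1] delivers.

In the scalar case, fix weights $Q,R>0$ and consider the quadratic cost

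$$J=\sum_{t\ge0}\big(Q\|x(t)\|^2+R\|u(t)\|^2\big).$$

The *worst-case cost level* $\gamma(\Phi)$ is the infimum of all $\gamma>0$ for which some $\beta$ satisfies

$$J\le\beta\|x(0)\|^2+\gamma^2\sum_{t\ge0}\|e(t)\|^2 \tag{3}$$

for all networks over $\mathcal M$, initial states and disturbances.

## 3 Graph Neural Networks

### 3.1 Graph filters

A graph filter of order $K$ is the controller $U=\sum_{k=0}^KS^kXH_k$, with frequency response $H(\lambda)=\sum_k\lambda^kH_k$. It decouples (1) into modes, and mode $\mu$ has closed-loop matrix

$$M_\mu(H)=a\bar A+bH(\lambda)\bar B.$$

The best decay rate that filters of order $K$ can guarantee over $\mathcal M$ is therefore

$$\rho_K=\inf_{\deg H\le K}\ \max_{\mu\in\mathcal M}\ \operatorname{spr}M_\mu(H), \tag{4}$$

where $\operatorname{spr}$ is the spectral radius. In the scalar case, $\rho_K=\min_h\max_\mu|a+bh(\lambda)|$ is the value of a Chebyshev approximation problem. It is a linear program when $\mathcal M$ is finite.

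### 3.2 Graph neural networks

A GNN maps $X_0=X$ to $\Phi(X;S)=X_L$ through the layers

$$X_\ell=\sigma_\ell\Big(\sum_{k=0}^{K_\ell}S^kX_{\ell-1}H_{\ell k}\Big),\qquad \ell=1,\dots,L. \tag{5}$$

Its *order* is the total number of hops, $K=K_1+\dots+K_L$. The depth, widths and coefficients are arbitrary.

Throughout, each activation $\sigma_\ell$ is Lipschitz, vanishes at zero, and has one-sided derivatives at zero. This includes ReLU, leaky ReLU, tanh and the identity, so graph filters are a special case. The GNN is *homogeneous* if $\sigma_\ell(sx)=s\sigma_\ell(x)$ for all $s\ge0$ and all $\ell$, as holds for ReLU.

A GNN is *single-stage* if $K_\ell=0$ for $\ell\ge2$. In the scalar case it then has the form

$$[\Phi(x;S)]_i=\phi\big(x_i,[Sx]_i,\dots,[S^Kx]_i\big) \tag{6}$$

for a continuous function $\phi$ shared by all nodes.

## 4 Limits of GNN Controllers

Both lower bounds produce a nonzero initial state whose trajectory satisfies

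$$\|X(t)\|\ge(1-\varepsilon)\,\rho_K^{\,t}\,\|X(0)\|,\qquad t=0,\dots,T. \tag{7}$$

Such a trajectory decays no faster than the rate that graph filters can guarantee.

### 4.1 Single-stage controllers

**Theorem 1 (Lower bound for single-stage GNNs).** *Consider the scalar case, a single-stage GNN of order $K$, and any $N\ge(K+2)^2$. There is an $N$-node network over $\mathcal M$ on which, for every $T$ and $\varepsilon>0$, some nonzero initial state satisfies (7). Moreover:*

*(a) If the GNN is homogeneous and $\rho_K>0$, this network has a nonzero trajectory with*

$$x(t+2)=\varrho^2x(t),\qquad \|x(t)\|=\varrho^{\,t}\|x(0)\|\quad\text{for all }t,$$

*for some $\varrho\ge\rho_K$.*

*(b) If $\mathcal M$ is the set of modes of a given $N$-node network $(S,A,B)$, the network can be taken to be $(OSO^\top,OAO^\top,OBO^\top)$ for an orthogonal matrix $O$.*

*Proof.* See Appendix B. ∎

Part (b) keeps the number of nodes and all eigenvalues, with their multiplicities. Any improvement in decay rate that such a GNN achieves over graph filters must therefore rely on the eigenvectors. No certificate based only on the modes can establish it. The main experiments in [1] use a single-stage GNN with $K=4$ and $N=50\ge36$, so they fall within this setting.

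The proof starts from the dual of (4), which gives two mixtures of modes that look identical from a node but require incompatible actions. A winding number argument turns this ambiguity into an exact trajectory. Period-two behavior also governs restarted gradient methods [11]. There the step sizes come from global inner products, whereas (6) is an arbitrary nonlinearity applied node by node.

### 4.2 Controllers of arbitrary depth

**Theorem 2 (Lower bound for general GNNs).** *Let $F$, $G$, $\bar A$ and $\bar B$ be arbitrary, and suppose that $\mathcal M$ contains an unactuated mode. For every GNN of order $K$, every $T$ and every $\varepsilon>0$, there are a network over $\mathcal M$ and a nonzero initial state satisfying (7).*

*Proof.* See Appendix C. ∎

The hypothesis holds, for example, when $B=S$ and the admissible eigenvalues include zero. The unactuated mode may itself be perfectly stable.

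The proof builds networks on which statistical linearization [12] becomes exact, because the nonlinear part of the action falls in the kernel of $B$. These networks are low-rank perturbations of multiples of the identity, as in graphon control [13]. Their size may depend on the GNN, on $T$ and on $\varepsilon$.

### 4.3 Closed-loop stability and quadratic cost

**Corollary 3 (Exact condition for stabilization).** *In the setting of Theorem 1 or Theorem 2, the following are equivalent:*

1. *Some GNN of order $K$ in the stated class is uniformly input-state stable over $\mathcal M$.*
2. *$\rho_K<1$.*
3. *Some graph filter of order $K$ is uniformly input-state stable over $\mathcal M$.*

*In the setting of Theorem 1, condition 2 already follows if the GNN is input-state stable on each network over $\mathcal M$ with $(K+2)^2$ nodes, with constants that may depend on the network.*

*Proof.* See Appendix D. ∎

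Corollary 3 gives the range of plants that a spectral improvement of [1, Thm. 1] can reach in these settings. Open-loop stability is not needed, but the range is exactly that of graph filters.

**Corollary 4 (Optimal worst-case cost).** *Consider the scalar case. Let the GNN $\Phi$ have order $K$, and suppose that it is single-stage or that $\mathcal M$ contains an unactuated mode. Then*

$$\gamma(\Phi)\ \ge\ \gamma_K:=\inf_h\ \max_{\mu\in\mathcal M}\ \frac{|b|\sqrt{Q+R\,h(\lambda)^2}}{1-|a+bh(\lambda)|}. \tag{8}$$

*The infimum is over polynomials of degree at most $K$ with $\max_\mu|a+bh(\lambda)|<1$, and it is infinite if there are none. The infimum of $\gamma(\Phi)$ over graph filters of order $K$ equals $\gamma_K$.*

*Proof.* See Appendix D. ∎

## 5 Examples

**Example 1: Networks with few modes.** Testing the modes one at a time cannot prove Theorem 1, because a ReLU network can identify a few modes from local data and cancel them.

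**Proposition 5 (Threshold in the number of modes).** *Consider the scalar case with $K\ge1$. Let $\mathcal M$ be finite, with distinct values of $\lambda$, with all $b>0$, and with $\rho_K>0$. Put $n=\lfloor(K+1)/2\rfloor$.*

*(a) One odd, single-stage ReLU GNN of order $K$ achieves $x(1)=0$ from every initial state on every network over $\mathcal M$ with at most $n$ distinct modes.*

*(b) For every odd, homogeneous, single-stage GNN of order $K$, the trajectory in Theorem 1(a) exists on a network with at most $n+1$ distinct modes.*

*Proof.* See Appendix D. ∎

Scaling the values of $a$ makes $\rho_K$ arbitrarily large. No single filter of order $K$ then stabilizes even all the one-node networks, while the GNN in (a) reaches zero in one step. One additional mode removes this advantage for every odd controller in the class. Part (a) also shows that the size $(K+2)^2$ in Theorem 1 cannot be reduced to $(K+1)/2$.

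**Example 2: Memory.** Let $A=\alpha I$ with $\alpha>0$, and let $B=S$ with spectrum in $[1,\kappa]$, where $\kappa>1$. Put $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The extremal property of Chebyshev polynomials gives

$$\rho_K=\frac{\alpha}{\cosh((K+1)\theta)}.$$

Take $\alpha=e^{\theta/2}$. Since $\cosh s\le e^{s^2/2}$ and $\theta\le2/(\sqrt\kappa-1)$, a single-stage GNN can stabilize this family only if

$$(K+1)^2>\tfrac12(\sqrt\kappa-1).$$

Now consider the heavy-ball controller [14]

$$u(t)=-\eta x(t)+\nu u(t-1),\qquad \nu=\alpha e^{-2\theta},\quad \eta=\frac{2(\alpha+\nu)}{\kappa+1}.$$

Its poles solve $z^2-(\alpha+\nu-\eta\lambda)z+\alpha\nu=0$. On $[1,\kappa]$ we have $|\alpha+\nu-\eta\lambda|\le2\sqrt{\alpha\nu}$, so all poles have modulus $e^{-\theta/2}<1$.

A linear controller with one stored value and no communication thus stabilizes a family for which every single-stage GNN needs $\Omega(\kappa^{1/4})$ hops. In particular, Theorem 1 cannot follow from bounds that allow memory, such as those in [8].

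## 6 Conclusion

In the two settings studied, memoryless GNN controllers have the same worst-case limits as graph filters of equal order over a spectral family of networks. This holds for the decay rate, for input-state stabilization and, with scalar states, for the quadratic cost under disturbances.

The networks constructed here may be dense and may have negative weights. The results therefore do not exclude gains on a fixed sparse graph, or in the average cost over random initial states reported in [1]. They also leave open the case in which every mode is actuated and either several layers communicate or the state is a vector.

## Appendix A. Auxiliary Results

**Lemma 6 (Reduction to homogeneous GNNs).** *Let $\Phi^0$ be obtained from $\Phi$ by replacing each activation with $\sigma_\ell^0(x)=\lim_{s\downarrow0}\sigma_\ell(sx)/s$. Fix a network and a time $t$. As $s\downarrow0$, the state of $\Phi$ at time $t$ from $sX(0)$, divided by $s$, converges to the state of $\Phi^0$ at time $t$ from $X(0)$.*

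*Proof.* The functions $\sigma_\ell(s\,\cdot)/s$ have a common Lipschitz constant and converge to $\sigma^0_\ell$ uniformly on bounded sets. The rescaled state is a finite composition of these functions and linear maps. ∎

The GNN $\Phi^0$ is homogeneous, has the same order as $\Phi$, and is single-stage if $\Phi$ is. It therefore suffices to prove (7) for homogeneous GNNs. We may also assume $\rho_K>0$, since (7) is otherwise trivial.

**Lemma 7 (Dual certificate).** *Consider the scalar case with $\rho=\rho_K>0$. There are at most $K+2$ distinct modes $(\lambda_j,a_j,b_j)\in\mathcal M$, signs $s_j\in\{\pm1\}$ and weights $w_j>0$ such that*

$$\sum_jw_js_jb_j\lambda_j^k=0\quad(0\le k\le K),\qquad \sum_jw_js_ja_j=\rho\sum_jw_j. \tag{9}$$

*Proof.* We use the characterization of best uniform approximation [15]. Suppose a continuous function on a compact set has a nonzero best-approximation error from a $d$-dimensional subspace. Then there are at most $d+1$ points of maximal error, with positive weights, such that the weighted signs of the error annihilate the subspace.

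Apply this to the function $a$ on $\mathcal M$ and the subspace $\{bh(\lambda):\deg h\le K\}$. This gives the first identity, with $s_j(a_j+b_jh^*(\lambda_j))=\rho$ for an optimal $h^*$. Multiplying by $w_j$ and summing gives the second. ∎

## Appendix B. Proof of the Bound for Single-Stage GNNs

*Proof of Theorem 1.* By Lemma 6, assume that $\phi$ in (6) is continuous and positively homogeneous, and that $\rho=\rho_K>0$. It suffices to construct the trajectory in (a), on a network as in (b) when applicable.

If some mode has $b=0$ and $|a|\ge\rho$, take a diagonal network with this mode at the first node and start from the first coordinate vector. Then $x(t+1)=ax(t)$ and we are done. Assume from now on that there is no such mode.

Take the certificate of Lemma 7 and let $I_\pm=\{j:s_j=\pm1\}$. If one of these groups is empty, add to it one index with weight zero and an arbitrary mode. For part (b), use the mode of a basis vector not already selected. Let $m\le K+3$ be the resulting number of indices, and put

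$$v_j=b_j(1,\lambda_j,\dots,\lambda_j^K),\qquad D=\operatorname{diag}(s_1,\dots,s_m).$$

For $\varrho\ge\rho$ and $c\in\mathbb R^m$, define

$$\psi_\varrho(c)=\sum_j(s_j\varrho-a_j)c_j-\phi\Big(\sum_jc_jv_j\Big),\qquad \Psi_\varrho(c)=\big(\psi_\varrho(c),\psi_\varrho(Dc)\big).$$

The zero set $Z_\varrho$ of $\Psi_\varrho$ is invariant under $D$ and under multiplication by nonnegative scalars.

**Step 1: From zeros to a network.** We claim that it suffices to find, for some $\varrho\ge\rho$, a nonzero $N\times m$ matrix $C$ with all rows in $Z_\varrho$ and with mutually orthogonal columns $C_1,\dots,C_m$.

Given such a matrix, make each nonzero $C_j$ a common eigenvector with mode $(\lambda_j,a_j,b_j)$. Complete these vectors to an orthogonal basis and assign any modes of $\mathcal M$ to the added vectors. For part (b), assign the unused modes of the given network, which makes the two networks orthogonally similar.

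Let $x(0)=\sum_jb_jC_j$. At a node whose row is $c$, the argument of $\phi$ in (6) is $\sum_jc_jv_j$. Since $\psi_\varrho(c)=0$ for every row,

$$u(0)=\sum_j(s_j\varrho-a_j)C_j,\qquad x(1)=Ax(0)+Bu(0)=\varrho\sum_js_jb_jC_j.$$

The rows of $\varrho CD$ also lie in $Z_\varrho$, so the computation repeats. It gives

$$x(t)=\varrho^{\,t}\sum_js_j^{\,t}b_jC_j.$$

Hence $x(t+2)=\varrho^2x(t)$, and orthogonality gives $\|x(t)\|=\varrho^t\|x(0)\|$.

If $x(0)$ were zero, then $u(0)$ would be zero too. Every nonzero column would then have $b_j=0$ and $|a_j|=\varrho$, which was excluded. This proves the claim.

**Step 2: A winding number.** Let $p$ and $q$ be nonzero vectors supported on $I_+$ and $I_-$, respectively. If their span meets $Z_\varrho$ only at the origin, let $W_\varrho(p,q)$ be the winding number about the origin of the curve

$$\vartheta\mapsto\Psi_\varrho(p\cos\vartheta+q\sin\vartheta),\qquad 0\le\vartheta\le2\pi.$$

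This number is constant under deformations of $(p,q,\varrho)$ along which it stays defined. It changes sign when $p$ or $q$ is negated.

Write $\mathbf e_j$ for the coordinate vectors, and let $j\in I_+$, $k\in I_-$. Suppose that for some $\varrho\ge\rho$ a nonzero $c\in Z_\varrho$ is supported on $\{j,k\}$. Then the rows $c$ and $Dc$, padded with zero rows, satisfy Step 1 and the proof is finished.

We may therefore assume that this never happens, so that $W_\varrho(\mathbf e_j,\mathbf e_k)$ is defined for all $\varrho\ge\rho$. As $\varrho\to\infty$,

$$\varrho^{-1}\Psi_\varrho(\alpha\mathbf e_j+\beta\mathbf e_k)\to(\alpha-\beta,\ \alpha+\beta)$$

uniformly on the unit circle. The limit is a linear map with positive determinant. Consequently,

$$W_\rho(\mathbf e_j,\mathbf e_k)=1\qquad\text{for all }j\in I_+,\ k\in I_-. \tag{10}$$

**Step 3: Zeros with a negative product.** Let $j\ne j'$ lie in $I_+$, and fix $k\in I_-$. Deform $p$ along the segment from $\mathbf e_j$ to $-\mathbf e_{j'}$, keeping $q=\mathbf e_k$. By (10), the winding number is $1$ at the start and $-1$ at the end. Hence $Z_\rho$ contains a nonzero vector

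$$c^{jj'}=\alpha\big((1-\tau)\mathbf e_j-\tau\mathbf e_{j'}\big)+\beta\mathbf e_k,\qquad \tau\in[0,1].$$

The assumption made in Step 2 forces $\alpha\ne0$ and $0<\tau<1$. Therefore

$$c^{jj'}_j\,c^{jj'}_{j'}<0. \tag{11}$$

The same argument applies to pairs in $I_-$. In both cases, the support of $c^{jj'}$ consists of $j$, $j'$ and at most one index from the other group.

**Step 4: A zero with nonnegative products.** We show that some nonzero $c^*\in Z_\rho$ satisfies

$$c^*_jc^*_{j'}\ge0\quad\text{whenever $j$ and $j'$ lie in the same group}. \tag{12}$$

Let $p^*=\sum_{j\in I_+}w_j\mathbf e_j$ and $q^*=\sum_{j\in I_-}w_j\mathbf e_j$. The identities (9) state that

$$\sum_{j\in I_+}w_j\,(v_j,\ \rho-a_j)=\sum_{j\in I_-}w_j\,(v_j,\ -\rho-a_j).$$

Call this common vector $(z,y)$, and put $\chi(s)=sy-\phi(sz)$ for $s\in\mathbb R$. Then

$$\Psi_\rho(\alpha p^*+\beta q^*)=\big(\chi(\alpha+\beta),\ \chi(\alpha-\beta)\big). \tag{13}$$

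If $p^*$ or $q^*$ is zero, then $(z,y)=0$ and $\chi=0$, so the other vector serves as $c^*$. Suppose that both are nonzero. If their span contains a nonzero point of $Z_\rho$, that point serves as $c^*$.

Otherwise, $\chi(1)$ and $\chi(-1)$ are both nonzero, and there are two cases.

- If they have the same sign, the curve defined by (13) stays in one closed quadrant. Its winding number is $0$.
- If they have opposite signs, $\chi$ can be deformed to $s\mapsto\pm s$ through positively homogeneous functions that vanish only at zero. The map $\pm(\alpha+\beta,\alpha-\beta)$ has negative determinant, so the winding number is $-1$.

In either case $W_\rho(p^*,q^*)\ne1$. Move $(p,q)$ along the segment from $(\mathbf e_j,\mathbf e_k)$ to $(p^*,q^*)$. Both vectors stay nonzero and entrywise nonnegative. By (10), at some point their span contains a nonzero $c^*\in Z_\rho$, and this vector satisfies (12).

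**Step 5: Orthogonal columns.** For each unordered pair $\{j,j'\}$ within a group, use (11) and (12) to rescale $c^{jj'}$ by a nonnegative factor so that

$$c^{jj'}_jc^{jj'}_{j'}=-c^*_jc^*_{j'}.$$

Take as rows the vector $c^*$, all the rescaled vectors $c^{jj'}$, and the images of all these under $D$. Every row lies in $Z_\rho$.

Two columns from different groups are orthogonal, because the contributions of $c$ and $Dc$ cancel. For columns $j,j'$ in the same group, only $c^*$, $c^{jj'}$ and their images contribute, and these contributions cancel by the rescaling.

The number of rows is

$$2+|I_+|(|I_+|-1)+|I_-|(|I_-|-1)\le2+(K+2)(K+1)\le(K+2)^2.$$

Padding with zero rows and applying Step 1 completes the proof. ∎

## Appendix C. Proof of the Bound for General GNNs

By Lemma 6, assume that $\Phi$ is homogeneous. Let $(\lambda_*,a_*,0)\in\mathcal M$ be the unactuated mode. We first work on an infinite network and then sample it.

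Fix modes $\mu_j=(\lambda_j,a_j,b_j)\in\mathcal M$ for $j=1,\dots,m$. Let $g_1,\dots,g_m$ be independent standard Gaussian row vectors in $\mathbb R^F$. A node is a value of $g=(g_1,\dots,g_m)$, and a signal is a square-integrable row-vector function of $g$.

Define the mutually orthogonal projections $P_jY=g_j\,\mathbb E[g_j^\top Y]$, put $P_*=I-\sum_jP_j$, and set

$$S=\lambda_*P_*+\sum_j\lambda_jP_j,\qquad A=a_*P_*+\sum_ja_jP_j,\qquad B=\sum_jb_jP_j. \tag{14}$$

Activations act pointwise in $g$, so (1) and (5) are well defined.

**Lemma 8 (Exact linearization).** *Let $X=\sum_jg_jC_j$ with $C_j\in\mathbb R^{F\times F}$, and let $U=\Phi(X;S)$. There is a filter $H$ of order $K$, depending on $X$, such that*

$$\mathbb E[g_j^\top U]=C_jH(\lambda_j)\qquad\text{for all }j.$$

*Its coefficients lie in a closed ball $\mathcal B$ that depends only on $\Phi$ and $\lambda_*$.*

*Proof.* Let $z_i=S^iX=\sum_j\lambda_j^ig_jC_j$. Suppose that $Y=f(z_0,\dots,z_k)$ for a Lipschitz function $f$. Gaussian integration by parts gives

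$$\mathbb E[g_j^\top Y]=C_j\sum_{i=0}^k\lambda_j^i\,G_i, \tag{15}$$

where the matrices $G_i$ do not depend on $j$ and are bounded by the Lipschitz constant of $f$. For smooth $f$, they are the expected partial derivatives. For general $f$, mollify and pass to a subsequence along which the $G_i$ converge.

By (15), the signal $Y-\sum_iz_iG_i$ is annihilated by every $P_j$. Hence, for $n\ge0$,

$$S^nY=\lambda_*^n\Big(Y-\sum_{i=0}^kz_iG_i\Big)+\sum_{i=0}^kz_{i+n}G_i.$$

Thus $S^nY$ is a Lipschitz function of $(z_0,\dots,z_{k+n})$. Its Lipschitz constant is bounded in terms of that of $f$ and of $k$, $n$ and $\lambda_*$.

By induction over the layers, $X_\ell$ is a Lipschitz function of $(z_0,\dots,z_{K_1+\dots+K_\ell})$, with a constant bounded in terms of $\Phi$ and $\lambda_*$. Applying (15) to $U=X_L$ proves the lemma. ∎

*Proof of Theorem 2.* Fix $0<\rho'<\rho_K$. Every filter in $\mathcal B$ has a mode at which $\operatorname{spr}M_\mu(H)>\rho'$, and this condition is open in $H$. Since $\mathcal B$ is compact, we can choose $\mu_1,\dots,\mu_m$ so that

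$$\max_j\ \operatorname{spr}M_{\mu_j}(H)>\rho'\qquad\text{for all }H\in\mathcal B. \tag{16}$$

**Step 1: Covariance dynamics.** Because $BP_*=0$, Lemma 8 shows that $X=\sum_jg_jC_j$ is mapped to $X^+=\sum_jg_jC_j^+$, where

$$C_j^+=a_jC_j\bar A+b_j\,\mathbb E[g_j^\top U]\,\bar B=C_jM_{\mu_j}(H).$$

The map $C\mapsto C^+$ is continuous, because every operation in (5) is continuous in mean square. It is also positively homogeneous.

By rotation invariance of the Gaussian law, replacing each $C_j$ with $O_jC_j$, for orthogonal $O_j$, replaces $C_j^+$ with $O_jC_j^+$. The matrices $\Sigma_j=C_j^\top C_j$ therefore evolve by a well-defined map $\Sigma^+=\mathcal F(\Sigma)$. This map is continuous, as is seen by taking $C_j=\Sigma_j^{1/2}$. It satisfies $\mathcal F(s\Sigma)=s\mathcal F(\Sigma)$ for $s\ge0$, and

$$\mathcal F(\Sigma)_j=M_j^\top\Sigma_jM_j,\qquad M_j=M_{\mu_j}(H),$$

for some $H\in\mathcal B$ that depends on $\Sigma$.

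**Step 2: A self-similar trajectory.** We use the perturbation argument familiar from Perron–Frobenius theory. Let $\Delta$ be the compact convex set of tuples of positive semidefinite matrices with total trace one.

For $\delta>0$, add $\delta I$ to each component of $\mathcal F(\Sigma)$ and normalize the total trace. This defines a continuous self-map of $\Delta$. By Brouwer's theorem, there are $\Sigma\in\Delta$ and $\zeta_\delta>0$ with

$$\zeta_\delta\Sigma_j=M_j^\top\Sigma_jM_j+\delta I\qquad\text{for all }j.$$

If $M_jv=\omega v$ for a nonzero complex vector $v$, then

$$(\zeta_\delta-|\omega|^2)\,v^*\Sigma_jv=\delta\|v\|^2>0.$$

So $\zeta_\delta>|\omega|^2$, and (16) gives $\zeta_\delta>\rho'^2$.

Let $\delta\to0$ along a subsequence on which $\Sigma$ and $\zeta_\delta$ converge. The limit satisfies $\mathcal F(\Sigma)=\zeta\Sigma$ with $\Sigma\in\Delta$ and $\zeta\ge\rho'^2$. The trajectory from $X(0)=\sum_jg_j\Sigma_j^{1/2}$ then has

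$$\mathbb E\|X(t)\|^2=\zeta^{\,t}\qquad\text{for all }t.$$

**Step 3: Finite networks.** Draw independent copies $g^{(1)},g^{(2)},\dots$ of $g$, and let $\mathbf G$ be the $N\times mF$ matrix whose rows are the first $N$ of them. For $N\ge mF$, put

$$\tilde{\mathbf G}=\mathbf G\,(\mathbf G^\top\mathbf G/N)^{-1/2}$$

and split it into $m$ blocks $\tilde{\mathbf G}_j$ of $F$ columns each. The matrices $P_{j,N}=\tilde{\mathbf G}_j\tilde{\mathbf G}_j^\top/N$ are mutually orthogonal projections. Using them in (14) defines an $N$-node network over $\mathcal M$.

Say that a sequence of $N$-node signals $Y_N$ *tracks* $Y$ if, almost surely,

$$\frac1N\sum_{i=1}^N\big\|[Y_N]_i-Y(g^{(i)})\big\|^2\to0.$$

Since $\mathbf G^\top\mathbf G/N\to I$, the block $\tilde{\mathbf G}_j$ tracks $g_j$. Tracking is preserved by linear combinations and by pointwise Lipschitz maps.

It is also preserved by the projections. Indeed, if $Y_N$ tracks $Y$, then the Cauchy–Schwarz inequality and the strong law of large numbers give $\tilde{\mathbf G}_j^\top Y_N/N\to\mathbb E[g_j^\top Y]$. So $P_{j,N}Y_N$ tracks $P_jY$.

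Starting from $X_N(0)=\sum_j\tilde{\mathbf G}_j\Sigma_j^{1/2}$, the state $X_N(t)$ therefore tracks $X(t)$ for every $t$. In particular, $\|X_N(t)\|^2/N\to\zeta^t$ almost surely. Taking $\rho'$ close to $\rho_K$, and then $N$ large, gives (7). ∎

## Appendix D. Proofs of the Corollaries and of Proposition 5

*Proof of Corollary 3.* Substitute (7) into (2), and let $\varepsilon\to0$ and $T\to\infty$. This gives $\sum_t\rho_K^t\le\beta_0$, so 1 implies 2. In Theorem 1 a single network serves for all $T$ and $\varepsilon$, which proves the last statement.

If $\rho_K<1$, choose $H$ and $\rho<1$ with $\max_\mu\operatorname{spr}M_\mu(H)<\rho$. By compactness, the resolvents of the matrices $M_\mu(H)$ are uniformly bounded on $|z|=\rho$. Cauchy's formula then gives $\|M_\mu(H)^t\|\le c\rho^t$, with $c$ independent of $\mu$. Decomposing (1) into modes yields (2) with

$$\beta_0=\frac{c}{1-\rho},\qquad \beta_1=\beta_0\,\|\bar B\|\max_{\mathcal M}|b|.$$

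So 2 implies 3. Finally, 3 implies 1 because a graph filter is a single-stage GNN. ∎

*Proof of Corollary 4.* Suppose that (3) holds, and fix $0<\delta<1/\gamma$. Consider the enlarged compact set of modes

$$\mathcal M'=\Big\{\big(\lambda,\ a+bd,\ b(1+d')\big):\ (\lambda,a,b)\in\mathcal M,\ \ \frac{d^2}{Q}+\frac{d'^2}{R}\le\delta^2\Big\}.$$

It contains $\mathcal M$, so it contains an unactuated mode if $\mathcal M$ does.

An undisturbed trajectory on a network over $\mathcal M'$ is also a trajectory on a network over $\mathcal M$, with the disturbance $dx+d'u$ acting in each mode. By the Cauchy–Schwarz inequality, this disturbance satisfies

$$\|e(t)\|^2\le\delta^2\big(Q\|x(t)\|^2+R\|u(t)\|^2\big).$$

Apply (3) with the disturbance switched off after time $T$. The cost $J_T$ accumulated up to time $T$ then obeys

$$J_T\le\beta\|x(0)\|^2+\gamma^2\delta^2J_T.$$

Since $\gamma\delta<1$, the ratio $\|x(T)\|/\|x(0)\|$ is bounded uniformly over $T$ and over all networks over $\mathcal M'$.

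By Theorem 1 or Theorem 2, the rate (4) for $\mathcal M'$ is at most one. Take an optimal polynomial $h$ for $\mathcal M'$ and maximize over $(d,d')$. This gives

$$|a+bh(\lambda)|+\delta\,|b|\sqrt{Q+R\,h(\lambda)^2}\le1\qquad\text{on }\mathcal M.$$

Thus $|a+bh(\lambda)|<1$ whenever $b\ne0$. When $b=0$, the same holds because (3) on a one-node network forces $|a|<1$. Hence $\gamma_K\le1/\delta$, and letting $\delta\uparrow1/\gamma$ proves (8).

Conversely, let $h$ be admissible in (8), and write $M=a+bh(\lambda)$. Under this filter, each modal coordinate satisfies

$$\|\tilde x\|_{\ell_2}\le\frac{|\tilde x(0)|}{\sqrt{1-M^2}}+\frac{|b|}{1-|M|}\,\|\tilde e\|_{\ell_2}.$$

Square, multiply by $Q+Rh(\lambda)^2$, and sum over the modes. By Young's inequality, (3) holds for every $\gamma$ above the maximum in (8). ∎

*Proof of Proposition 5.* (a) Let $\mathbf v(\lambda)=(1,\lambda,\dots,\lambda^K)$. For each set $I$ of at most $n$ modes, let $V_I$ be the span of the vectors $\mathbf v(\lambda_j)$, $j\in I$. Let $\Pi_I$ be a linear map with kernel $V_I$, and let $\ell_I$ be a linear functional with $\ell_I(\mathbf v(\lambda_j))=-a_j/b_j$ for $j\in I$.

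For any two such sets $I$ and $I'$, we have $|I\cup I'|\le K+1$. The corresponding Vandermonde vectors are independent, so $\ell_I=\ell_{I'}$ on $V_I\cap V_{I'}$. Hence there is a constant $c$, common to the finitely many pairs, such that

$$|\ell_I(z)-\ell_{I'}(z)|\le c\,\|\Pi_Iz\|_1\qquad\text{for all }z\in V_{I'}.$$

It follows that the function

$$f(z)=\min_I\big\{\ell_I(z)+c\,\|\Pi_Iz\|_1\big\}$$

equals $\ell_{I'}$ on each $V_{I'}$. The same is true of its odd part $\phi(z)=\frac12(f(z)-f(-z))$. Absolute values and minima are computed by bias-free ReLU layers, so $\phi$ defines a single-stage ReLU GNN with a linear readout.

On a network whose modes lie in $I'$, the argument of $\phi$ at every node belongs to $V_{I'}$. The action is therefore $u=-B^{-1}Ax$, and $x(1)=0$.

(b) Use the notation of Appendix B. Since the $\lambda_j$ are distinct and $b_j>0$, the first identity in (9) forces exactly $K+2$ modes, with signs that alternate in the order of $\lambda_j$. Each group is thus nonempty and has at most $n+1$ elements.

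If $c$ is supported on one group, then $Dc=\pm c$. By oddness, $c\in Z_\varrho$ exactly when $\psi_\varrho(c)=0$.

If $\psi_\varrho(\mathbf e_j)=0$ for some $j$ and some $\varrho\ge\rho$, Step 1 of Appendix B applies with a single nonzero row. Otherwise, letting $\varrho\to\infty$ shows that $\psi_\rho(\mathbf e_j)$ has sign $s_j$. For $j\ne j'$ in the same group, the segment from $\mathbf e_j$ to $-\mathbf e_{j'}$ then contains a zero satisfying (11).

By (13), $\psi_\rho(p^*)=\psi_\rho(q^*)$. If this value is nonpositive, the segment from $\mathbf e_j$ to $p^*$, with $j\in I_+$, contains a zero. If it is positive, the segment from $\mathbf e_k$ to $q^*$, with $k\in I_-$, contains one.

In either case we obtain a nonzero, nonnegative $c^*\in Z_\rho$ supported on a single group. Carry out Step 5 of Appendix B within that group, and assign one of its modes to all remaining eigenvectors. The resulting network has at most $n+1$ distinct modes. ∎
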